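# A Direct Proof of the Singleton Criterion for do-Shapley Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The do-Shapley values of a causal model combine the effects of $2^d$ interventions on $d$ features. Witter et al. (2026) showed that they are identifiable from observational data exactly when the $d$ single-feature effects are. Their proof follows the recursion of the ID algorithm and relies on its soundness and completeness. We give a short proof from the definition of identifiability, with no ID algorithm, hedges, or C-components. One lemma observes that randomized interventions compose. A second adds one bit to each variable, and serves both directions of the theorem. The same argument determines when the attribution of an individual feature is identifiable.

## 1 Introduction

A causal explanation is only useful if the data determine it. With hidden confounders, two Structural Causal Models (SCMs) on the same graph can generate identical observations and still respond differently to an intervention (Pearl, 2009).

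For features $[d]$, a target $Y$, and an instance $\mathbf x$, the *do-Shapley values* (Heskes et al., 2020; Jung et al., 2022) are

$$
\phi_i=\sum_{S\subseteq[d]\setminus\{i\}}p_{|S|}\,\big[\nu(S\cup\{i\})-\nu(S)\big],
\qquad
\nu(S)=\mathbb E[Y\mid \mathrm{do}(\mathbf x_S)],
$$

where $p_\ell=\frac1d\binom{d-1}{\ell}^{-1}$. It appears that exponentially many queries must be checked for identifiability. Witter et al. (2026, Theorem 5.1) showed that the singletons are enough.

Their proof assumes that some coalition is not identifiable and follows a failing run of the ID algorithm (Shpitser & Pearl, 2006). Six lemmas control the recursive calls and extract a graphical obstruction, called a hedge, for a singleton. The theorem that hedges prevent identification then applies. This argument concerns interventional distributions. Two further steps are treated only informally: that a non-identifiable distribution has a non-identifiable mean, and that a non-identifiable term cannot cancel in the Shapley sum.

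We work with pairs of models instead. Randomizing a set of features turns a model into another model *on the same graph*. So if two randomizations each keep indistinguishable models indistinguishable, we can apply one after the other. This is why singletons control all coalitions.

We make two contributions.

**1. A Self-Contained Proof.** Section 3 proves both directions from two lemmas and uses no earlier identification result. The proof includes the two steps about means and cancellation.

**2. A Criterion for One Feature.** The theorem concerns the whole vector $(\phi_1,\dots,\phi_d)$, as in the introduction of Witter et al. Its "only if" direction can fail for one fixed coordinate. Section 4 gives an example and the exact condition for that case.

### 1.1 Additional Related Work

Jung et al. (2022) give a sufficient graphical condition for identifying do-Shapley values, and Parafita et al. (2025) test coalitions as they are encountered.

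The argument of Witter et al. can be abridged by quoting the hedge criterion in its corrected form (Shpitser, 2023), since a hedge for $S$ is also a hedge for each member of $S$ that it contains. That route still rests on the soundness of ID and on the construction of counterexamples from hedges. It also leaves the steps about means and cancellation to be done.

The closest precedent for our Lemma 3.3 is due to Huang & Valtorta (2008); see also Kivva et al. (2022, Propositions 1 and 3). They show that an effect on $Y$ is identifiable exactly when the joint effect on the unblocked ancestors of $Y$ is. The idea of enlarging state spaces to carry a discrepancy down to the target comes from that line of work. We prove a version whose hypothesis concerns only a mean or a Shapley value. Lemma 3.2 is in the spirit of the successive fixing operations of Richardson et al. (2023), but needs no graphical test for when an operation is allowed.

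## 2 Reformulating Identifiability

Fix a directed acyclic graph $G$ with observed nodes $V=[d]\cup\{Y\}$ and any finite set of latent nodes. We write $X_v$ for the value at $v$. A *model* gives each node a state space and a *mechanism*, meaning a conditional distribution given its parents. Mechanisms may ignore parents. Observed state spaces are finite subsets of $\mathbb R$ for now, and Appendix A covers continuous variables. As in Witter et al., only the graph is fixed, so state spaces may vary from model to model.

**Definition 2.1 (Twins).** Two models are *twins* if they have the same observed state spaces and the same strictly positive distribution on $V$. A quantity is *identifiable* if every pair of twins agrees on it at every instance.

We follow Witter et al. in assuming that every feature has a directed path to $Y$. This loses nothing. Non-ancestors of $Y$ are null players, twins remain twins when those nodes are deleted, and they can be restored as independent coins.

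**Definition 2.2 (Closure; Witter et al., 2026).** A feature belongs to the *closure* $\bar S$ of $S\subseteq[d]$ if it has no directed path to $Y$ avoiding $S$. We write $\bar j$ for the closure of $\{j\}$.

The closure contains $S$ and is monotone in $S$. Intervening on more of it changes nothing outside it:

$$
P\big(X_{V\setminus\bar S}\mid \mathrm{do}(\mathbf x_T)\big)=P\big(X_{V\setminus\bar S}\mid \mathrm{do}(\mathbf x_S)\big)
\qquad\text{for } S\subseteq T\subseteq\bar S. \tag{1}
$$

To see this, consider all nodes, latent or observed, with a directed path to $Y$ avoiding $S$. The observed ones form $V\setminus\bar S$, and none lies in $T$. Each parent of such a node is another such node or lies in $S$. Both interventions therefore generate these nodes in the same way.

For $T\subseteq[d]$, let $M^T$ be the model $M$ with the mechanism of each node in $T$ replaced by an independent uniform draw. This is again a model on $G$. It gives a configuration $a$ of $V$ the probability

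$$
P^{M^T}(a)=c_T\cdot P^M\big(a_{V\setminus T}\mid \mathrm{do}(a_T)\big), \tag{2}
$$

where $1/c_T$ is the number of configurations of $T$. The interventional probability is at least $P^M(a)$, because intervening deletes factors that are at most one. Randomizing therefore preserves positivity.

**Definition 2.3 (Safe Set).** A set $T\subseteq[d]$ is *safe* if $M_1^T$ and $M_2^T$ are twins whenever $M_1$ and $M_2$ are.

## 3 Proving the Singleton Criterion

**Theorem 3.1 (Witter et al., 2026).** *The following are equivalent.*

- *(a) The do-Shapley values $\phi_1,\dots,\phi_d$ are identifiable.*
- *(b) $\nu(\{j\})$ is identifiable for every $j\in[d]$.*
- *(c) $\nu(S)$ is identifiable for every $S\subseteq[d]$.*

The first lemma passes from single features to coalitions.

**Lemma 3.2.** *If $\bar j$ is safe for every $j\in S$, then $P(Y\mid\mathrm{do}(\mathbf x_S))$ is identifiable, and hence so is $\nu(S)$.*

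*Proof.* Since $(M^T)^{T'}=M^{T\cup T'}$, a union of safe sets is safe. Thus $T=\bigcup_{j\in S}\bar j$ is safe, and $S\subseteq T\subseteq\bar S$. By (2), twins agree on $P(Y\mid\mathrm{do}(\mathbf x_T))$. By (1), this equals $P(Y\mid\mathrm{do}(\mathbf x_S))$. ∎

The second lemma supplies the safe sets. Its idea is to make the target report whether its ancestors took prescribed values.

**Lemma 3.3.** *If either $\nu(\{j\})$ or $\phi_j$ is identifiable, then $\bar j$ is safe.*

*Proof.* Fix twins $M_1,M_2$ and a configuration $a$ of $V$. For $M\in\{M_1,M_2\}$, put

$$
q^M=P^M\big(a_{V\setminus\bar j}\mid\mathrm{do}(a_j)\big).
$$

By (1) and (2), it suffices to show that $q^{M_1}=q^{M_2}$.

**Step 1: Add a bit.** Give each observed node $v$ the extra bit

$$
B_v=\mathbf 1[X_v=a_v]\prod_{w\in\mathrm{pa}(v)}B_w .
$$

Here $\mathrm{pa}(v)$ consists of the observed nodes that reach $v$ by an edge or by a directed path through latent nodes only. Latent nodes pass along copies of the bits, so the graph is unchanged.

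Consider the instance that gives each feature $k$ the value $a_k$ and the bit $\mathbf 1[k=j]$. Let $g^M(S)$ be the mean of $B_Y$ when $S$ is set to this instance. There are three cases.

- If $S=\emptyset$, then $B_Y$ indicates that $X_v=a_v$ for all $v\in V$.
- If $j\in S\subseteq\bar j$, then by (1) only the intervention on $j$ matters. Its bit is $1$, so $B_Y$ indicates that $X_v=a_v$ for all $v\in V\setminus\bar j$.
- Otherwise, either $S$ is nonempty and omits $j$, or some node of $S$ reaches $Y$ while avoiding $j$. In both situations there is a directed path to $Y$ whose last node in $S$ is not $j$. That node has bit $0$, which forces $B_Y=0$.

Therefore

$$
g^M(S)=P^M(a)\,\mathbf 1[S=\emptyset]+q^M u_j(S),
\qquad\text{where } u_j(S)=\mathbf 1[\,j\in S\subseteq\bar j\,]. \tag{3}
$$

**Step 2: Restore positivity.** Let $0<\varepsilon<1/2$. Flip each $B_v$ independently with probability $\varepsilon$ as it is computed. Record the pair $(X_v,B_v)$ as the real number $B_v+\varepsilon\tanh X_v$, from which the pair can be recovered.

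The result is a model on $G$. Its observed distribution is that of $M$ times a strictly positive conditional distribution for the bits, and the latter does not depend on $M$. Hence the models built from $M_1$ and $M_2$ are twins.

Their value functions at the recorded instance tend to $g^{M_1}$ and $g^{M_2}$ as $\varepsilon\to0$. Indeed, the probability of any flip is at most $(d+1)\varepsilon$, and the recorded target is within $\varepsilon$ of $B_Y$.

**Step 3: Compare.** Apply the hypothesis to these twins and let $\varepsilon\to0$. The game $g^{M_1}-g^{M_2}$ either vanishes at $\{j\}$ or has $j$th Shapley value zero. Since $P^{M_1}(a)=P^{M_2}(a)$, equation (3) gives

$$
g^{M_1}-g^{M_2}=(q^{M_1}-q^{M_2})\,u_j .
$$

But $u_j(\{j\})=1$, and the $j$th Shapley value of $u_j$ is $\sum_{S\subseteq\bar j\setminus\{j\}}p_{|S|}\ge p_0>0$. In either case $q^{M_1}=q^{M_2}$. ∎

*Proof of Theorem 3.1.* By Lemma 3.3, each of (a) and (b) makes every $\bar j$ safe. Lemma 3.2 then gives (c). Finally, (c) implies (a) and (b) by definition. ∎

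The lemmas also give the distributional theorem in Appendix E of Witter et al. They state it with a witness in $\bar S$, and here the witness lies in $S$ itself.

**Corollary 3.4.** *If $P(Y\mid\mathrm{do}(\mathbf x_S))$ is not identifiable, then for some $j\in S$ neither $\nu(\{j\})$ nor $P(Y\mid\mathrm{do}(x_j))$ is identifiable.*

*Proof.* By Lemma 3.2, $\bar j$ is not safe for some $j\in S$. By Lemma 3.3, the mean $\nu(\{j\})$ is not identifiable, so the distribution is not either. ∎

## 4 Generalizations

**One feature.** A single attribution can be identifiable when the vector is not. Take $1\to2\to Y$ with a latent common parent $U$ of $2$ and $Y$. Then $\nu(\{1,2\})=\nu(\{2\})$ and feature $1$ has no parents, so

$$
\phi_1=\tfrac12\big(\mathbb E[Y\mid X_1=x_1]-\mathbb E[Y]\big)
$$

is identifiable. Now let $X_1$ and $U$ be fair bits and $N\sim\mathrm{Bernoulli}(1/4)$, all independent, and let $X_2=U$. The models $Y=X_2\oplus N$ and $Y=U\oplus N$ are twins. At $x_2=1$ they give $\nu(\{2\})=3/4$ and $1/2$, respectively.

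In general, we may ignore exactly those other features that lie on every directed path from $i$ to $Y$.

**Proposition 4.1.** *Let $J_i=\{i\}\cup\{j\in[d]: i\notin\bar j\}$. Then $\phi_i$ is identifiable if and only if $\nu(\{j\})$ is identifiable for every $j\in J_i$.*

The proof is in Appendix A. If $i$ is a parent of $Y$, then $J_i=[d]$, so identifiability of $\phi_i$ alone is equivalent to the conditions of Theorem 3.1.

**Other weights.** The proof of Theorem 3.1 uses only that the weights $p_\ell$ are nonnegative and $p_0>0$. It therefore also covers Banzhaf and Beta Shapley values.

## Conclusion

The singleton criterion follows from two operations on models. Adding a bit shows that an identifiable singleton effect or attribution makes the feature's closure safe to randomize. Composing these randomizations then identifies every coalition. The ID algorithm remains a way to carry out the $d$ tests, but it is not needed to prove that they suffice.

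## A Delayed Proofs

*Proof of Proposition 4.1.* Suppose the singletons in $J_i$ are identifiable. If $S\subseteq[d]\setminus\{i\}$ contains some $j\notin J_i$, then $i\in\bar S$, and $\nu(S\cup\{i\})=\nu(S)$ by (1). The remaining terms of $\phi_i$ involve only subsets of $J_i$. These are identifiable by Lemmas 3.3 and 3.2.

Conversely, suppose $\phi_i$ is identifiable and let $j\in J_i$. The $i$th Shapley value of $u_j$ is nonzero. We showed this for $j=i$. For $i\notin\bar j$, adding $i$ to any coalition makes $u_j$ zero, so the value is at most $-p_1u_j(\{j\})<0$. The proof of Lemma 3.3 therefore applies with $\phi_i$ in place of $\phi_j$, and $\bar j$ is safe. Lemma 3.2 identifies $\nu(\{j\})$. ∎

**Continuous variables.** Let each observed node $v$ take values in a Borel subset of $\mathbb R$ with a reference probability measure $\mu_v$, and let its mechanism have a jointly measurable density with respect to $\mu_v$. Twins now share the $\mu_v$ and an observed density that is positive almost everywhere with respect to $\bigotimes_v\mu_v$. Identifiability means agreement at almost every instance, whenever the means involved exist. Uniform $\mu_v$ on finite sets recovers Section 2, and Gaussian $\mu_v$ gives models with Lebesgue densities. The proofs carry over with three changes.

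1. **Randomization.** The model $M^T$ draws each $v\in T$ from $\mu_v$. Its observed density is the integral, over the latent nodes, of the product of the densities of the nodes in $V\setminus T$. This is positive wherever the density of $M$ is, since the integrand has only lost factors. Equation (2) now says that $X_T$ has law $\bigotimes_{v\in T}\mu_v$ and that the conditional law of the rest is the interventional one. Lemma 3.2 follows because conditional laws are unique almost everywhere.

2. **The bits.** In Lemma 3.3, fix a product of Borel sets $E=\prod_v E_v$ and test $X_v\in E_v$ in place of $X_v=a_v$. The instance gives feature $k$ an arbitrary value $x_k$ and the bit $\mathbf 1[k=j]$. Then (3) holds with $P^M(E)$ in place of $P^M(a)$ and with
$$
q^M(x_j)=P^M\big(X_v\in E_v\text{ for all }v\in V\setminus\bar j\mid\mathrm{do}(x_j)\big).
$$

3. **The comparison.** In Step 2, the new reference measure at $v$ is the image of $\mu_v$ times a fair bit, and we take $\varepsilon=1/3,1/4,\dots$. Every bit pattern has positive mass, and only countably many null sets arise. Step 3 thus gives $q^{M_1}=q^{M_2}$ almost everywhere. The probability of $E$ in $M^{\bar j}$ is
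$$
\prod_{v\in\bar j\setminus\{j\}}\mu_v(E_v)\cdot\int_{E_j}q^M\,d\mu_j ,
$$
so it is the same for both models. Product sets determine a distribution, and hence $\bar j$ is safe.

## B Exact Computation

For completeness, we also give a direct proof of the running-time bound of Witter et al. (2026, Proposition 3.2), without their lemma on the lattice of closed sets. We use the graph on $V$ with parent sets $\mathrm{pa}(v)$, and let $e$ be its number of edges. The *basis* of $S$ consists of its members that reach $Y$ without passing through another member. Let $r$ be the number of *irreducible* sets, those equal to their basis, and let $t$ be the cost of evaluating $\nu$ once.

**Proposition B.1.** *All do-Shapley values can be computed in $O(r(d+e+t))$ operations.*

*Proof.* Explore an unknown coalition $S$ backwards from $Y$, starting with $A=C=\emptyset$. While some feature outside $A\cup C$ has a child in $A\cup\{Y\}$, take the smallest one and ask whether it lies in $S$. Put it in $C$ if so, and in $A$ otherwise. At the end $C$ is the basis of $S$, so $C\subseteq S\subseteq\bar C$ and $\nu(S)=\nu(C)$ by (1).

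These questions form a full binary tree. A leaf $(A,C)$ is reached exactly by the coalitions that contain $C$ and avoid $A$, and in particular by $C$ itself. Hence $(A,C)\mapsto C$ is a bijection from leaves to irreducible sets. The tree has $2r-1$ nodes, each of which costs $O(d+e)$ to visit, and

$$
\nu(S)=\sum_{\text{leaves }(A,C)}\nu(C)\,\mathbf 1[\,C\subseteq S,\ S\cap A=\emptyset\,].
$$

We finish as for decision trees (Lundberg et al., 2020; Zern et al., 2023). A Shapley value is the expected marginal contribution in a uniformly random order. The indicator changes on the arrival of $i$ exactly when $i\in A\cup C$ follows all of $C\setminus\{i\}$ and precedes all of $A\setminus\{i\}$. Its $i$th Shapley value is therefore

$$
\frac{(|C|-1)!\,|A|!}{(|A|+|C|)!}\ \text{ for } i\in C,
\qquad
-\frac{|C|!\,(|A|-1)!}{(|A|+|C|)!}\ \text{ for } i\in A,
$$

and zero otherwise. Each leaf costs one evaluation of $\nu$ and $O(d)$ further operations. ∎
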